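\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nr}{N_{\mathsf r}}
\newcommand{\Pc}{\mathscr{P}^{\mathsf c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of almost uniform convergence for probabilistic
reachable sets under a well-specified density model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When disturbances depend on the state and the environment, probabilistic
reachable sets can be computed by estimating a conditional density, resampling
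trajectories, and solving a sampled chance-constrained problem. Shen, Wang,
Hashimoto, Wu and Gros state that the optimal values and solutions converge
with probability one, almost uniformly in the context. This paper gives a short
proof, based on the fact that a trajectory drawn by rejection sampling is
decided by finitely many strict inequalities. We work in their setting and make
two hypotheses explicit. First, a fixed bounded continuous basis represents the
true density, with eigenvalue decay if the basis is infinite. Second, a standard
strict feasibility condition holds; it fails for at most countably many risk
levels at which the optimal value is finite. Without either hypothesis the
statement can fail. For rejection sampling with shared random numbers, the two
sample sizes may grow at unrelated speeds and the exceptional set of contexts
is deterministic. For other measurable samplers, we obtain a random exceptional
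set under a summability condition on the sample sizes. An example shows that
neither restriction can simply be dropped.
\end{abstract}

\noindent\textbf{Key words:} Probabilistic reachable sets, contextual chance
constraints, conditional density estimation, common random numbers, almost
uniform convergence.

\section{Introduction}

The safety of a stochastic system is commonly certified through a region that
contains its future state with a prescribed probability. Such a region is called
a probabilistic reachable set. Searching for a small one among polynomial
sublevel sets \cite{Magnani} leads to an optimization problem with a chance
constraint, which in general can only be solved approximately.

Sample-based methods supply such approximations. The scenario approach
\cite{Calafiore} enforces the constraint at every sample, whereas sample average
approximation \cite{Luedtke} tolerates a given fraction of violations. The
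consistency of the latter is proved in \cite{Pagnoncelli} and, with smoothing,
in \cite{Pena}. These results need samples from the distribution that appears in
the constraint. When that distribution depends on a context, the data can be
reweighted, as in \cite{Rahimian}.

For dynamical systems, Shen et al.\ \cite{Shen} resample trajectories from the
least-squares conditional density estimate (LS-CDE) of \cite{Sugiyama}. Their
main result \cite[Theorem 2]{Shen} is the almost uniform convergence of the
optimal values and solution sets. Its proof imports the $L_2$ rate of
\cite{Sugiyama} and two convergence theorems of \cite{Pena}. It joins them by
Scheff\'e's lemma, the portmanteau theorem, an induction over the horizon with a
truncation of the state space, and repeated use of Egorov's theorem.

This paper gives a proof that uses none of the three imported theorems and no
result of \cite{Shen}. Firstly, the LS-CDE solves a linear equation whose
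coefficients are sample means, which yields uniform convergence
(Lemma~\ref{lem:cde}). Secondly, whether a trajectory drawn by rejection ends in
a candidate set is decided by finitely many strict inequalities. The answer
survives small changes of the density, the context and the set, so one covering
argument treats all three and the whole horizon (Theorem~\ref{thm:constraint}).
Thirdly, the sampled problem lies between two deterministic problems with nearby
risk levels (Theorem~\ref{thm:main}). For a finite basis, the only tools are the
strong law of large numbers, compactness, and one application of Egorov's
theorem. An infinite basis also needs Doob's maximal inequality.

Besides the hypotheses printed in \cite{Shen}, we assume a fixed, well-specified
density model (Assumption~\ref{as:model}) and strict feasibility
(Assumption~\ref{as:strict}). Conditions of both kinds underlie the theorems
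imported there, and the statement is false if either is omitted.
Theorems~\ref{thm:constraint} and~\ref{thm:main} concern rejection sampling with
shared random numbers. Proposition~\ref{prop:other} gives a necessarily weaker
conclusion for other samplers.

The ingredients have well-known origins. The covering argument goes back to Wald
\cite{Wald}; see Tauchen \cite{Tauchen} for integrands that are continuous only
almost surely. Holding the random draws fixed while a parameter varies is
standard in simulation-based estimation \cite{Pakes}. Rejection sampling
\cite{Neumann} with shared draws is the correlated sampling of
\cite{Kleinberg,Holenstein}. We treat the density as an extra parameter, much as
\cite{Pena} treats the smoothing width. Comparing nearby risk levels is an idea
of \cite{Luedtke}. The resolvent estimates in Lemma~\ref{lem:cde} follow
\cite{Caponnetto}, and convergence in probability in the Hilbert norm is proved
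for related estimators in \cite{Matsui,Germain}. The contribution here is to
combine these ideas into a short and complete proof.

\section{Problem statement}

\subsection{System description}

Let $\mathcal X$, $\mathscr V$ and $\W$ be closed subsets of Euclidean spaces.
As in \cite{Shen}, $\W$ has finite volume $|\W|>0$. Consider the system
\begin{equation}\label{eq:system}
  x_{j+1}=f(x_j,w_j),
\end{equation}
with $f:\mathcal X\times\W\to\mathcal X$ continuous. The context at time $j$ is
$\xi_j=(x_j,v_j)\in\Xi:=\mathcal X\times\mathscr V$, where $v_j$ is a known
environment variable. Given the past, $w_j$ has density $\pi(\xi_j,\cdot)$ on
$\W$.

The function $\pi$ is unknown. We observe i.i.d.\ pairs $(\xi^{(i)},w^{(i)})$,
$i\ge1$, whose law has support $\Delta:=\Xi\times\W$ and a density
$p_\xi(\xi)\pi(\xi,w)$ that is positive on $\Delta$.

\subsection{Problem formulation}

Fix a horizon $k\ge1$, which we suppress from most of the notation. The law of
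$x_k$ is determined by
$\rho=(x_0,v_0,\dots,v_{k-1})\in\mathscr P:=\mathcal X\times\mathscr V^k$. Let
$\mu$ be any Borel probability measure on $\mathscr P$.

Let $e(x)$ be the vector of monomials of degree at most $d$. Let $M(\theta)$ be
a positive semidefinite matrix depending continuously on
$\theta\in\Theta\subseteq\mathbb R^{n_\theta}$, and put
\[
  q(x,\theta):=e(x)^\top M(\theta)e(x),\qquad
  J(\theta):=-\log\det M(\theta),\qquad
  \PP(\theta,\rho):=\Pr\{q(x_k,\theta)\le1\mid\rho\}.
\]
The function $J$ is continuous with values in $(-\infty,\infty]$. At risk level
$\alpha$, the reachable set $\{x:q(x,\theta)\le1\}$ is found by solving
\begin{equation}\label{eq:problem}
  J^*_\alpha(\rho):=\min\{J(\theta):\theta\in\Theta,\
  \PP(\theta,\rho)\ge1-\alpha\}.
\end{equation}
We use this definition for every real $\alpha$, with $\min\emptyset=\infty$, and
denote the solution set by $U_\alpha(\rho)$. The following is
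\cite[Assumption 1]{Shen}.

\begin{assumption}\label{as:boundary}
$\Pr\{q(x_k,\theta)=1\mid\rho\}=0$ for all $\theta\in\Theta$ and
$\rho\in\mathscr P$.
\end{assumption}

\subsection{Challenging issues and the goal of the paper}

The approximation of \eqref{eq:problem} uses $N$ observations and $\Nr$
resampled trajectories. The goal is to prove its convergence with probability
one, uniformly in $\rho$ outside a set of small measure. Three issues arise.
\begin{itemize}
\item The bound in \cite[Lemma 1]{Shen} holds in probability and in $L_2$. By
itself, it gives neither almost sure convergence nor convergence at a given
context.
\item Convergence of a constraint function does not always pass to the optimal
value.
\item An almost sure statement involving all $N$, $\Nr$ and $\rho$ depends on
how different runs share random numbers, which \cite{Shen} does not specify.
\end{itemize}
The finite-sample bound \cite[Theorem 3]{Shen} is a separate result and is not
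considered here.

\section{The algorithm and its convergence}

\subsection{Conditional density estimation}

Let $\phi=(\phi_l)_{l=1}^b$ be a vector of basis functions on $\Delta$. We allow
$b=\infty$, with coefficients in $\ell^2$, to include nonparametric models. Given
$\lambda_N>0$, the LS-CDE is $\hat\pi_N:=\tilde\beta_N^\top\phi$, where
\begin{equation}\label{eq:normal}
  (\widehat H+\lambda_NI)\tilde\beta_N=\hat h,\qquad
  \widehat H:=\frac1N\sum_{i=1}^N\int_\W(\phi\phi^\top)(\xi^{(i)},w)\,dw,\qquad
  \hat h:=\frac1N\sum_{i=1}^N\phi(\xi^{(i)},w^{(i)}).
\end{equation}
As in \cite{Shen}, we require for some $\gamma\in(0,2)$ that
\begin{equation}\label{eq:rate}
  \lambda_N\to0,\qquad \lambda_N^{-1}=o\bigl(N^{2/(2+\gamma)}\bigr).
\end{equation}
Write $H:=\EE\widehat H$ and $\|g\|_\infty:=\sup_\Delta|g|$.

\begin{assumption}\label{as:model}
The functions $\phi_l$ are continuous and do not depend on the data,
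$|\phi|\le K<\infty$ on $\Delta$, and $\pi=\beta_*^\top\phi$ for some $\beta_*$
of finite norm. If $b=\infty$, the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of
$H$ satisfy $\sigma_j=O(j^{-2/\gamma})$.
\end{assumption}

By the Cauchy--Schwarz inequality, each series $\beta^\top\phi$ converges
uniformly. Hence every function in the model, including $\pi$, is bounded and
continuous.

\begin{remark}
The theorem of \cite{Sugiyama} quoted in \cite{Shen} concerns a fixed model that
contains $\pi$ and whose balls are uniformly bounded, with bracketing entropy
$O(\varepsilon^{-\gamma})$ in $L_2(p_\xi\,d\xi\,dw)$. This entropy bound implies
our eigenvalue bound. Indeed, $\{\beta^\top\phi:|\beta|\le1\}$ contains a
$j$-dimensional $L_2$ ball of radius $\sqrt{\sigma_j}$. Covering that ball takes
at least $2^j$ balls of half the radius, so $j=O(\sigma_j^{-\gamma/2})$.
\end{remark}

\begin{lemma}\label{lem:cde}
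Under Assumption~\ref{as:model} and \eqref{eq:rate},
$\|\hat\pi_N-\pi\|_\infty\to0$ with probability one. If $b<\infty$, then
$\lambda_N\to0$ suffices in place of \eqref{eq:rate}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cde}.\end{proof}

\subsection{Resampling-based probabilistic reachable sets}\label{sec:sampler}

Algorithm 1 of \cite{Shen} simulates \eqref{eq:system} with $w_j$ drawn from the
density $\hat p_N(\cdot\mid\xi_j)$ obtained by normalizing
$\hat\pi_N(\xi_j,\cdot)$. Since $\hat\pi_N$ may be negative, we normalize its
positive part, and use the uniform density if that part has integral zero.
Independent simulations give terminal states
$\tilde x^{(1)},\dots,\tilde x^{(\Nr)}$ and the approximate constraint function
\[
  \widetilde\PP(\theta,\rho):=\frac1{\Nr}\sum_{i=1}^{\Nr}
  \mathbf 1\{q(\tilde x^{(i)},\theta)\le1\}.
\]
Let $\widetilde J_\alpha(\rho)$ and $\widetilde U_\alpha(\rho)$ be the optimal
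value and solution set of \eqref{eq:problem} with $\widetilde\PP$ in place of
$\PP$.

We carry out the draws by rejection. A \emph{seed} is an array
$\zeta=(y_{j,l},u_{j,l})_{0\le j<k,\,l\ge1}$ of independent uniform points of
$\W\times[0,1]$. Given $\zeta$, $\rho$ and a bounded Borel function $g$ on
$\Delta$, run \eqref{eq:system} with $w_j=y_{j,l}$, where $l$ is the first index
that passes the test
\begin{equation}\label{eq:test}
  u_{j,l}\,\|g\|_\infty<g(\xi_j,y_{j,l}).
\end{equation}
If no index passes, take $l=1$. A proposal $y$ passes with probability
proportional to $\max\{g(\xi_j,y),0\}$. Thus $g=\hat\pi_N$ produces exactly the
law required by the algorithm, and $g=\pi$ produces the true system.

Let $\zeta_1,\zeta_2,\dots$ be independent seeds, independent of the data.
\emph{The $i$-th trajectory uses $\zeta_i$, whatever the values of $N$, $\Nr$
and $\rho$.} This fixes the dependence between runs of the algorithm without
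changing the distribution of any single run.

\subsection{Almost uniform convergence}

Throughout, $N,\Nr\to\infty$ means $\min(N,\Nr)\to\infty$. We begin with the
constraint function.

\begin{theorem}\label{thm:constraint}
Suppose that Assumptions~\ref{as:boundary} and~\ref{as:model} and condition
\eqref{eq:rate} hold, and resample as in Section~\ref{sec:sampler}. Then $\PP$ is
continuous. For all compact sets $\Theta_{\mathsf c}\subseteq\Theta$ and
$\Pc\subseteq\mathscr P$, with probability one,
\[
  \sup_{\theta\in\Theta_{\mathsf c},\,\rho\in\Pc}
  \bigl|\widetilde\PP(\theta,\rho)-\PP(\theta,\rho)\bigr|\to0
  \qquad\text{as }N,\Nr\to\infty.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:constraint}.\end{proof}

Compact sets can have $\mu$-measure arbitrarily close to one, so this gives the
conclusion of \cite[Theorem 1]{Shen}. To pass to optimal solutions, we need
strictly feasible points that are nearly optimal.

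\begin{assumption}\label{as:strict}
For $\mu$-almost every $\rho$,
\[
  J^*_\alpha(\rho)=\inf\{J(\theta):\theta\in\Theta,\
  \PP(\theta,\rho)>1-\alpha\}<\infty.
\]
\end{assumption}

For compact $\Theta$, this says that the optimal value is finite and some optimal
solution is a limit of strictly feasible points. That is Assumption 3.3 of
\cite{Pena}, a hypothesis of \cite[Theorem 3.5]{Pena}, on which the proof in
\cite{Shen} rests.

Write $\DD(A,B):=\sup_{z\in A}\dist(z,B)$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $\Theta$ is compact, that
Assumptions~\ref{as:boundary}--\ref{as:strict} and condition \eqref{eq:rate}
hold, and resample as in Section~\ref{sec:sampler}. For every $\epsilon>0$ there
is a deterministic compact set $\Pc\subseteq\mathscr P$ with
$\mu(\mathscr P\setminus\Pc)<\epsilon$ such that, with probability one,
\begin{equation}\label{eq:main}
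  \sup_{\rho\in\Pc}\bigl|\widetilde J_\alpha(\rho)-J^*_\alpha(\rho)\bigr|\to0,
  \qquad
  \sup_{\rho\in\Pc}\DD\bigl(\widetilde U_\alpha(\rho),U_\alpha(\rho)\bigr)\to0
\end{equation}
as $N,\Nr\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

This is the conclusion of \cite[Theorem 2]{Shen} in its strongest reading: the
set $\Pc$ is chosen before any sample is drawn, and no relation between $N$ and
$\Nr$ is imposed.

\subsection{Scope of the hypotheses}

The next two results are not used in the proofs of the theorems. The first shows
that Assumption~\ref{as:strict} is usually automatic.

\begin{proposition}\label{prop:strict}
Suppose that $\Theta$ is compact and that Assumptions~\ref{as:boundary}
and~\ref{as:model} hold. Consider the levels $\alpha\in(0,1)$ for which
$J^*_\alpha<\infty$ $\mu$-almost everywhere.
\begin{itemize}
\item[(a)] Assumption~\ref{as:strict} holds at all but countably many of them.
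\item[(b)] It holds at all of them if $\W$ is connected and
$tM(\Theta)\subseteq M(\Theta)$ for $0<t<1$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:strict}.\end{proof}

The second allows other samplers and estimators. Call a set $\mathcal I$ of pairs
$(N,\Nr)$ \emph{summable} if $\sum_{(N,\Nr)\in\mathcal I}e^{-t\Nr}<\infty$ for
every $t>0$. Any sequence of pairs with $\Nr$ strictly increasing is summable,
however fast or slowly $N$ grows. So is the whole region $\Nr\ge(\log N)^2$.

\begin{proposition}\label{prop:other}
Suppose that $\Theta$ is compact, $\pi$ is bounded and continuous, and
Assumptions~\ref{as:boundary} and~\ref{as:strict} hold. Let $\hat p_N$ be any
jointly measurable conditional density estimate such that
$\hat p_N(w\mid\xi)\to\pi(\xi,w)$ with probability one at each point of $\Delta$.
Given the data sequence, let the trajectories in each run be independent
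simulations from $\hat p_N$, jointly measurable in $\rho$ and the random outcome.
Different runs may depend on each other arbitrarily.

If $\mathcal I$ is summable, then with probability one there is, for every
$\epsilon>0$, a compact set $\Pc$ depending on the outcome such that
$\mu(\mathscr P\setminus\Pc)<\epsilon$ and \eqref{eq:main} holds as
$N,\Nr\to\infty$ within $\mathcal I$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:other}.\end{proof}

Under the hypotheses of Lemma~\ref{lem:cde}, the LS-CDE is such an estimate,
since $|\W|<\infty$.

\begin{remark}
A basis centered at the data, with $b=N$, is mentioned as an option in
\cite{Shen}. Lemma~\ref{lem:cde} does not cover it. Proposition~\ref{prop:other}
applies to it if one grants the pointwise consistency that the proof in
\cite{Shen} uses; we do not prove that consistency here.
\end{remark}

\section{Example}

\subsection{Description}

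Take $\mathcal X=\W=[-1,1]$, $\mathscr V=[0,1]$, $f(x,w)=w$ and $d=1$, and let
$p_\xi$ and $\mu$ be uniform. With the single basis function $\phi\equiv1$, we
get $\hat\pi_N\equiv1/(2+\lambda_N)$. The resampled states are therefore uniform
on $[-1,1]$ for every $N$. Let $\Theta$ consist of the matrices
\[
  M_1=\operatorname{diag}(\tfrac12,2),\qquad
  M_2=\operatorname{diag}(\tfrac12,\tfrac12).
\]
Their sublevel sets are $[-\frac12,\frac12]$ and $[-1,1]$, with costs $0$ and
$\log4$. Assumption~\ref{as:boundary} holds for every $\pi$.

\subsection{Results and discussions}

\emph{Without Assumption~\ref{as:model}.} Let $\pi(\xi,w)=\frac38(1+w^2)$ and
$\alpha=0.55$. Then $\PP(M_1,\rho)=\frac{13}{32}<0.45$, so $J^*_\alpha=\log4$ and
Assumption~\ref{as:strict} holds. But $\widetilde\PP(M_1,\rho)\to\frac12>0.45$,
so $\widetilde J_\alpha\to0$.

\emph{Without Assumption~\ref{as:strict}.} Let $\pi\equiv\frac12$ and
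$\alpha=\frac12$. Then Assumption~\ref{as:model} holds and $J^*_\alpha=0$. For odd
$\Nr$, symmetry shows that $M_1$ violates the sampled constraint with
probability $\frac12$, in which case $\widetilde J_\alpha=\log4$. Convergence
fails even in probability, at every $\rho$ and for every sampler.

\emph{Without shared random numbers.} Let $\pi\equiv\frac12$ and
$\alpha=\frac34$, so that all three assumptions hold and $J^*_\alpha=0$. With
probability $2^{-\Nr}$, a run has no sample in $[-\frac12,\frac12]$ and returns
$\log4$. Suppose that fresh numbers are drawn for each $N$ and used for all
$\rho$. Almost surely, for every $\Nr$ this event occurs for infinitely many $N$,
so the unrestricted double limit fails.

Suppose instead that independent numbers are used on the cells of a grid of mesh
$4^{-\Nr}$ in $x_0$. A fixed set $\Pc$ of positive measure meets at least
$c\,4^{\Nr}$ cells, for some $c>0$. With probability tending to one, one of these
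cells returns $\log4$, so no deterministic set works. Neither restriction in
Proposition~\ref{prop:other} can therefore be dropped.

\section{Conclusions}

With rejection sampling from shared seeds, the estimated density is one more
parameter of an indicator that is almost surely locally constant. Under a fixed,
well-specified density model, this reduces convergence of the constraint to the
strong law of large numbers and a finite cover. Under strict feasibility,
comparison with nearby risk levels then gives the almost uniform convergence
stated in \cite{Shen}. Extending Lemma~\ref{lem:cde} to bases that depend on the
data is left for future work.

\appendix

\section{Proof of Lemma~\ref{lem:cde}}\label{app:cde}

Since $|\phi|\le K$, it suffices to prove $\tilde\beta_N\to\beta_*$. Restrict all
vectors and operators to the closed span of $\phi(\Delta)$, and replace $\beta_*$
by its projection onto that span. This changes neither $\pi$ nor $\hat\pi_N$. Now
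$H$ is injective: if $u^\top Hu=0$, the continuous function $u^\top\phi$ vanishes
almost surely under the data law, hence on its support $\Delta$, so $u=0$. Also
$\EE\hat h=\iint\phi\,\pi\,p_\xi\,dw\,d\xi=H\beta_*$.

\emph{Finite basis.} By the strong law, $\widehat H+\lambda_NI\to H$ and
$\hat h\to H\beta_*$ almost surely. As $H$ is invertible, \eqref{eq:normal} gives
$\tilde\beta_N\to\beta_*$.

\emph{Infinite basis.} Let $R_\lambda:=(H+\lambda I)^{-1}$. For operators,
$|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Hilbert--Schmidt norm and
inner product. It is enough to show that, almost surely,
\begin{equation}\label{eq:precond}
  |R_{\lambda_N}(\hat h-H\beta_*)|\to0,\qquad
  |R_{\lambda_N}(\widehat H-H)|\to0.
\end{equation}
Indeed, multiplying \eqref{eq:normal} by $R_{\lambda_N}$ then gives
$(I+o(1))\tilde\beta_N=R_{\lambda_N}H\beta_*+o(1)$. The right side tends to
$\beta_*$, by expansion in an eigenbasis of the injective operator $H$.

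Both $\hat h$ and $\widehat H$ are means of bounded i.i.d.\ terms $A_i$. In
either case, put $R=R_\lambda$ and $Z_i:=R(A_i-\EE A_i)$, where $0<\lambda\le1$.
With constants $C$ independent of $\lambda$, for every fixed $V$,
\begin{equation}\label{eq:moments}
  |Z_1|\le\frac C\lambda,\qquad
  \EE\langle V,Z_1\rangle^2\le\frac{C|V|^2}\lambda,\qquad
  \tau:=\EE|Z_1|^2\le C\tr(RHR)\le C\lambda^{-1-\gamma/2}.
\end{equation}
To check this, note that $R\preceq I/\lambda$ and $RHR\preceq I/\lambda$, and
that centering decreases second moments. For $\hat h$, use
$\EE A_1A_1^\top\preceq\|\pi\|_\infty H$. For $\widehat H$, take expectations in
the Cauchy--Schwarz bounds
\[
  \langle V,RA_1\rangle^2\le K^2|\W|\int_\W|V^\top R\phi(\xi^{(1)},w)|^2dw,\qquad
  |RA_1|^2\le K^2|\W|\int_\W|R\phi(\xi^{(1)},w)|^2dw.
\]
The last bound in \eqref{eq:moments} follows by splitting
$\tr(RHR)\le\sum_j\min\{1/\lambda,\sigma_j/\lambda^2\}$ at
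$j=\lambda^{-\gamma/2}$.

Let $L$ run through large powers of two, and take
$\lambda=\min\{\lambda_N:L/2<N\le L\}$. By \eqref{eq:rate}, $\tau=o(L)$ and
$L\lambda\ge L^{\gamma/(2+\gamma)}$. The process
\[
  T_N:=|Z_1+\dots+Z_N|^2-N\tau
  =\sum_{i\le N}(|Z_i|^2-\tau)+2\sum_{i<l\le N}\langle Z_i,Z_l\rangle
\]
is a martingale, and the summands on the right are centered and pairwise
uncorrelated. Thus \eqref{eq:moments} gives
$\EE T_L^2\le C(L\tau/\lambda^2+L^2\tau/\lambda)\le C'L^3/\lambda$. By Doob's
maximal inequality,
\[
  \Pr\Bigl\{\max_{N\le L}|T_N|>\varepsilon L^2\Bigr\}
  \le\frac{\EE T_L^2}{\varepsilon^2L^4}\le\frac{C'}{\varepsilon^2L\lambda},
\]
which is summable over $L$ for every $\varepsilon>0$. By the Borel--Cantelli
lemma and $\tau=o(L)$, almost surely $\max_{N\le L}|Z_1+\dots+Z_N|=o(L)$. For
$L/2<N\le L$ we have $|R_{\lambda_N}V|\le|R_\lambda V|$ for all $V$, so
\eqref{eq:precond} follows. \qed

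\section{Proof of Theorem~\ref{thm:constraint}}\label{app:constraint}

Write $a=(\theta,\rho)$. Let $F(g,a,\zeta):=\mathbf 1\{q(x_k,\theta)\le1\}$,
where $x_k$ is generated from $g$, $\rho$ and $\zeta$ by \eqref{eq:test}, and let
$F_m(g,a):=\frac1m\sum_{i\le m}F(g,a,\zeta_i)$. Then
\[
  \PP(a)=\EE F(\pi,a,\zeta),\qquad \widetilde\PP(a)=F_{\Nr}(\hat\pi_N,a).
\]
Give the functions $g$ the supremum norm and the seeds the product topology.

\emph{Step 1: for fixed $a$ and almost every $\zeta$, $F$ is constant near
$(\pi,a,\zeta)$.} With $g=\pi$, each proposal passes with probability
$1/(|\W|\,\|\pi\|_\infty)>0$, so almost surely the run makes finitely many tests.
Almost surely none is a tie, because $u_{j,l}$ is uniform and independent of
$(\xi_j,y_{j,l})$. By Assumption~\ref{as:boundary}, the comparison of
$q(x_k,\theta)$ with $1$ is almost surely not a tie either.

Hold the accepted indices fixed. The states are then continuous functions of
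$\rho$ and the seed. Since $\pi$ is continuous, both sides of each of these
finitely many strict comparisons are continuous at $(\pi,a,\zeta)$. All of them
therefore keep their outcomes nearby. So every nearby run accepts the same
indices and gives the same value of $F$.

\emph{Step 2: covering.} Fix $\varepsilon>0$. Let $G_r$ be the interior of the
set of seeds $\zeta$ such that
\[
  F(g,a',\zeta)=F(\pi,a,\zeta)\quad\text{whenever }
  \|g-\pi\|_\infty<r\text{ and }|a'-a|<r.
\]
By Step 1, the open sets $G_r$ increase to a set of probability one as
$r\downarrow0$. Choose $r=r(a)$ with $\Pr\{\zeta\notin G_r\}<\varepsilon$. Then
$|\PP(a')-\PP(a)|<\varepsilon$ for $|a'-a|<r$, so $\PP$ is continuous. Moreover,
for all $g$ and $a'$ as above,
\[
  |F_m(g,a')-\PP(a')|\le
  \frac1m\sum_{i\le m}\mathbf 1\{\zeta_i\notin G_r\}
  +|F_m(\pi,a)-\PP(a)|+\varepsilon.
\]
The right side involves neither $g$ nor $a'$. By the strong law, it is almost
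surely below $2\varepsilon$ for all large $m$.

Cover $\Theta_{\mathsf c}\times\Pc$ by finitely many balls $\{|a'-a|<r(a)\}$. By
Lemma~\ref{lem:cde}, almost surely $\|\hat\pi_N-\pi\|_\infty$ is below their
smallest radius for all large $N$. Hence, almost surely,
$|\widetilde\PP-\PP|\le2\varepsilon$ on $\Theta_{\mathsf c}\times\Pc$ once $N$
and $\Nr$ are both large. Let $\varepsilon\to0$ along a sequence. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We omit the argument $\rho$ where possible. For $t>0$, define the deterministic
objects
\[
  S_t:=\{\theta\in\Theta:\PP(\theta)\ge1-\alpha-t,\ J(\theta)\le J^*_{\alpha-t}\},
  \qquad
  c_t:=J^*_{\alpha-t}-J^*_{\alpha+t}+\DD(S_t,U_\alpha),
\]
with $c_t:=\infty$ if $J^*_{\alpha-t}=\infty$.

\emph{Step 1: $c_t$ bounds both errors.} Suppose that $c_t<\infty$ and
$\sup_\Theta|\widetilde\PP-\PP|\le t$. Then
\[
  \emptyset\ne\{\PP\ge1-\alpha+t\}\subseteq\{\widetilde\PP\ge1-\alpha\}
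  \subseteq\{\PP\ge1-\alpha-t\}.
\]
The middle set is compact, since $\widetilde\PP$ is upper semicontinuous in
$\theta$. Thus $\widetilde J_\alpha$ and $J^*_\alpha$ both lie in
$[J^*_{\alpha+t},J^*_{\alpha-t}]$, and
$\emptyset\ne\widetilde U_\alpha\subseteq S_t$. Consequently
\begin{equation}\label{eq:sandwich}
  |\widetilde J_\alpha-J^*_\alpha|+\DD(\widetilde U_\alpha,U_\alpha)\le c_t.
\end{equation}

\emph{Step 2: $c_t\to0$ almost uniformly.} For almost every $\rho$,
Assumption~\ref{as:strict} gives $J^*_{\alpha-t}\downarrow J^*_\alpha<\infty$ as
$t\downarrow0$. The compact sets $S_t$ then decrease to $U_\alpha$. It follows
that $\DD(S_t,U_\alpha)\to0$ and $J^*_{\alpha+t}=\min_{S_t}J\to J^*_\alpha$, so
$c_t\downarrow0$.

Each $c_t$ is a Borel function of $\rho$. Indeed, for compact
$B\subseteq\Theta$, the function
$m_{B,s}(\rho):=\min\{J(\theta):\theta\in B,\ \PP(\theta,\rho)\ge1-s\}$ is lower
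semicontinuous, because $\PP$ is continuous. Where $J^*_{\alpha-t}<\infty$, the
set $S_t$ meets $B$ exactly when $m_{B,\alpha+t}\le m_{\Theta,\alpha-t}$, and
$U_\alpha$ meets $B$ exactly when $m_{B,\alpha}\le m_{\Theta,\alpha}$. Taking
closed balls for $B$ shows that $\dist(\theta,S_t)$ and $\dist(\theta,U_\alpha)$
are Borel in $\rho$. Finally, $\DD(S_t,U_\alpha)$ is the supremum of
$\dist(\theta,U_\alpha)-\dist(\theta,S_t)$ over a countable dense subset of
$\Theta$.

Egorov's theorem and the inner regularity of $\mu$ now give a deterministic
compact set $\Pc$ with $\mu(\mathscr P\setminus\Pc)<\epsilon$ and
$\sup_{\Pc}c_t\to0$ as $t\downarrow0$.

\emph{Step 3: conclusion.} Apply Theorem~\ref{thm:constraint} to
$\Theta\times\Pc$. Almost surely, for every small $t>0$, inequality
\eqref{eq:sandwich} holds on all of $\Pc$ once $N$ and $\Nr$ are large. This
proves \eqref{eq:main}. \qed

\section{Proof of Proposition~\ref{prop:strict}}\label{app:strict}

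(a) The function $\alpha\mapsto\int\arctan J^*_\alpha\,d\mu$ is monotone, so it
is continuous outside a countable set. We always have
$\lim_{t\downarrow0}J^*_{\alpha-t}\ge J^*_\alpha$. At a continuity point, bounded
convergence forces equality almost everywhere. The limit on the left is the
infimum in Assumption~\ref{as:strict}.

(b) Fix $\rho$ and an optimal $\theta$ of finite cost. We may assume
$\PP(\theta,\rho)=1-\alpha$, since otherwise $\theta$ is strictly feasible. The
variable $Q=q(x_k,\theta)$ is a continuous function of the disturbances on the
connected set $\W^k$. As $0<\alpha<1$, it takes a value at most $1$ and a value
above $1$. So for $0<t<1$, the relatively open set $\{1<Q<1/t\}$ is nonempty. It
has positive probability, because $\pi>0$ and every nonempty relatively open
subset of the support $\W$ has positive volume. Hence $tM(\theta)$ is strictly
feasible, and its cost tends to $J(\theta)$ as $t\uparrow1$. \qed

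\section{Proof of Proposition~\ref{prop:other}}\label{app:other}

The continuity of $\PP$, and Steps 1 and 2 of Appendix~\ref{app:main}, use
Assumption~\ref{as:model} only through the boundedness and continuity of $\pi$.
They remain valid here.

Fix $\rho$. The simulated disturbances have joint density
$\prod_{j<k}\hat p_N(w_j\mid\xi_j)$, where $\xi_j$ is a function of
$\rho,w_0,\dots,w_{j-1}$ that does not depend on $N$. By Fubini's theorem, almost
surely this density converges almost everywhere to $\prod_{j<k}\pi(\xi_j,w_j)$.
By Scheff\'e's lemma, the law of a resampled state then converges to that of
$x_k$ in total variation.

Given the data, the sample frequency of a box differs from its mean by more than
$t$ with probability at most $2e^{-2\Nr t^2}$ \cite{Hoeffding}. These bounds are
summable over $\mathcal I$. Hence, almost surely, the frequency of every open box
with rational corners converges to its true probability. This implies that the
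empirical laws converge weakly to the law of $x_k$
\cite[Theorem 2.2]{Billingsley}.

Take any sequence of pairs tending to infinity in $\mathcal I$ and any
$\theta_i\to\theta$. Since $q$ is continuous, the empirical law of
$q(\cdot,\theta_i)$ converges weakly to the law of $q(x_k,\theta)$.
Assumption~\ref{as:boundary} gives
$\widetilde\PP(\theta_i,\rho)\to\PP(\theta,\rho)$. As $\Theta$ is compact and
$\PP$ is continuous, almost surely
\[
  \eta(\rho):=\sup_{\theta\in\Theta}
  |\widetilde\PP(\theta,\rho)-\PP(\theta,\rho)|\to0\quad\text{within }\mathcal I.
\]

By the measurable projection theorem, $\eta$ is jointly measurable in $\rho$ and
the outcome for the completed product measure. By Fubini's theorem, almost surely
$\eta\to0$ $\mu$-almost everywhere. For each such outcome, apply Egorov's theorem
to the sequence indexed by $n$ of suprema of $\eta$ over pairs in $\mathcal I$
with $\min(N,\Nr)\ge n$. This gives a compact set of measure above $1-\epsilon/2$
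on which $\eta\to0$ uniformly. Intersect it with the set from Step 2 of
Appendix~\ref{app:main}, taken with $\epsilon/2$, and apply \eqref{eq:sandwich}.
\qed

\end{document}
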